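# On Elementary Proofs for Marginal Distribution Choice Models with Continuous Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal distribution model (MDM) predicts choices from a joint error distribution that maximizes expected welfare subject to given marginals. Its central theorem identifies the choice probabilities with the solution of a concave program over the simplex and gives a formula for them. In this paper, we give a short proof of this theorem for all continuous marginals whose positive parts have finite mean, which is the condition for the optimal welfare to be finite. One pointwise inequality, applied to a consumer who need not choose optimally, solves the welfare problem and the concave program together. No duality theorem, optimality conditions, or mixture of truncated distributions is needed. We then derive the other three theorems of Mishra et al. (2014), under their hypotheses, in a few lines each.

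*Keywords*: discrete choice model; marginal distributions; coupling; convex optimization

## 1. Introduction

In a random utility model, a consumer assigns utility $\tilde U_k=V_k+\tilde\epsilon_k$ to each alternative $k\in\mathcal K=\{1,\dots,K\}$, $K\ge2$, and selects the best one. The term $V_k$ is deterministic and $\tilde\epsilon_k$ is a random error. The MDM of Natarajan et al. (2009) fixes only the marginal distributions of the errors and chooses their dependence to maximize $E[\max_k\tilde U_k]$.

Mishra et al. (2014) showed that, for suitable marginals, this model reproduces generalized extreme value (GEV) probabilities, identifies the deterministic utilities, and can be estimated by convex optimization. Their analysis rests on their Theorem 1, which they quote from Natarajan et al. (2009), and on the accompanying formula for the choice probabilities, their equations (5) and (6). We take this theorem, together with the formula, as the main result to be proved.

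Several proofs are available. Natarajan et al. (2009) attain the welfare bound with a mixture of products of truncated marginals, and the formula comes from the optimality conditions of the concave program. Li et al. (2024) work out the choice probabilities of that mixture in detail. Taşkesen et al. (2023, Proposition 3.6) give another proof through conditional value-at-risk. Chen et al. (2022) use a primal-dual argument from optimal transport; like Natarajan et al., they also cover more general optimization problems. Ruan et al. (2022, Lemma 1) record the resulting statement, including uniqueness, for absolutely continuous, integrable marginals that are strictly increasing on their supports.

The work closest to ours is older. Lai and Robbins (1976, 1978) found the largest expected maximum from the inequality $\max_k u_k\le\lambda+\sum_k(u_k-\lambda)^+$ and a coupling with disjoint upper tail events. Meilijson and Nádas (1979) extended the bound to networks, and Meilijson (1991) studied the maximizing index. We use the Lai–Robbins inequality and treat its equality case as in the lemma of Neyman and Pearson (1933). Our coupling rotates one uniform variable, a standard device for maximal dependence and antithetic sampling (see Fishman and Huang 1983). Treating the choice as a variable to be coupled with the errors is familiar from Galichon and Salanié (2022), and Ansari (2026) also builds couplings by selecting the winner first.

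Our contribution is the way these known tools are combined. Under the rotation, *every* value of the concave objective is the expected utility of some choice rule, possibly a poor one. The inequality that bounds welfare therefore bounds the concave program as well, and one equality case identifies the solutions of both. The program needs no analysis of its own.

The paper is organized as follows, with theorems numbered as in Mishra et al. (2014).

In §2, we prove the main theorem and deduce the invertibility theorem and the GEV representation. Beyond basic properties of expectation, we use only the intermediate value theorem and the definition of a quantile.

In §3, we derive the two convexity theorems. The deductions from the main theorem follow Mishra et al. (2014) and are included so that the whole chain is self-contained. For nested logit, we also remove their Hessian computation.

## 2. Choice Probabilities Under MDM

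In this section, we consider one consumer and omit the consumer index.

### 2.1. The Main Theorem

Let $F_k$ be the distribution function of $\tilde\epsilon_k$, assumed continuous, and let $\bar F_k=1-F_k$. For $0<t<1$, the quantile $F_k^{-1}(t)=\min\{x:F_k(x)\ge t\}$ satisfies

$$F_k^{-1}(t)>x\iff t>F_k(x). \tag{1}$$

In particular, $F_k^{-1}$ maps a uniform variable to a variable with distribution $F_k$.

Let $\Theta$ be the set of joint error distributions with marginals $F_1,\dots,F_K$. An *extremal distribution* is a solution of the welfare problem

$$\max_{\theta\in\Theta}\ E_\theta\Big[\max_{k\in\mathcal K}\tilde U_k\Big]. \tag{2}$$

With $\Delta$ the unit simplex in $\mathbb R^K$, the associated finite-dimensional program is

$$\max_{\mathbf P\in\Delta}\ W(\mathbf P),\qquad W(\mathbf P)=\sum_{k\in\mathcal K}\Big(V_kP_k+\int_{1-P_k}^1F_k^{-1}(t)\,dt\Big). \tag{3}$$

Its objective is concave because each $F_k^{-1}$ is nondecreasing.

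As $\lambda$ runs over $\mathbb R$, the sum $\sum_k\bar F_k(\lambda-V_k)$ falls continuously from $K$ to $0$. We can therefore choose $\lambda$ so that

$$P_k^*:=\Pr(\tilde U_k>\lambda)=\bar F_k(\lambda-V_k)\quad\text{satisfies}\quad\sum_{k\in\mathcal K}P_k^*=1. \tag{4}$$

Each term is nonincreasing in $\lambda$, so all such choices give the same $\mathbf P^*$.

**Theorem 1** (Natarajan et al. 2009, Mishra et al. 2014). *Suppose that each $F_k$ is continuous and $E[\tilde\epsilon_k^+]<\infty$. Then* (2) *and* (3) *attain the same finite maximum, and $\mathbf P^*$ is the unique solution of* (3). *Under every extremal distribution, the best alternative is almost surely unique, and it is alternative $k$ with probability $P_k^*$.*

**Proof.** Put $B=\lambda+\sum_kE[(\tilde U_k-\lambda)^+]$. This number is finite and is the same for all $\theta\in\Theta$.

*Step 1: Any choice rule.* Take any $\theta\in\Theta$ and any random alternative $J$ defined jointly with the utilities. Comparing term by term,

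$$\tilde U_J=\lambda+\sum_k(\tilde U_k-\lambda)\mathbf 1_{\{J=k\}}\ \le\ \lambda+\sum_k(\tilde U_k-\lambda)^+ .$$

Since $\Pr(\tilde U_k=\lambda)=0$, it follows that

$$E[\tilde U_J]\le B,\quad\text{with equality if and only if }\{J=k\}=\{\tilde U_k>\lambda\}\text{ a.s. for all }k. \tag{5}$$

*Step 2: The concave program.* Given $\mathbf P\in\Delta$, put $c_0=0$ and $c_k=P_1+\dots+P_k$. Draw $T$ uniformly from $[0,1)$ and set

$$J=k\ \text{ if }\ c_{k-1}\le T<c_k,\qquad T_k=(T-c_k)\bmod 1,\qquad \tilde\epsilon_k=F_k^{-1}(T_k).$$

Each $T_k$ is uniform, so the errors have the required marginals. The $k$th rotation carries $[c_{k-1},c_k)$ onto $[1-P_k,1)$, so $\{J=k\}=\{T_k\ge1-P_k\}$. Hence

$$E[\tilde U_J]=\sum_k\int_{1-P_k}^1\big(V_k+F_k^{-1}(t)\big)\,dt=W(\mathbf P).$$

By (1) and (4), $\{\tilde U_k>\lambda\}=\{T_k>1-P_k^*\}$ almost surely. This event agrees almost surely with $\{T_k\ge 1-P_k\}$ exactly when $P_k=P_k^*$. Thus (5) says that $W(\mathbf P)\le B$, with equality if and only if $\mathbf P=\mathbf P^*$.

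*Step 3: The welfare problem.* Now let $J$ be the first alternative of highest utility. By (5), every $\theta\in\Theta$ has welfare at most $B$. The distribution built in Step 2 from $\mathbf P^*$ has welfare at least $W(\mathbf P^*)=B$, so the maximum in (2) is $B$. Every extremal distribution therefore gives equality in (5). Almost surely, then, $J$ is the only alternative with utility above $\lambda$, and $\Pr(J=k)=\Pr(\tilde U_k>\lambda)=P_k^*$. □

The proof allows marginals that have no density, have gaps in their supports, or have mean $-\infty$. In the last case, $E[\tilde U_J]$ may be $-\infty$ for a poor rule, which does not affect (5). Zero choice probabilities correspond to empty intervals and need no separate treatment.

The moment condition is implicit in Mishra et al. (2014) and loses no case in which (2) has a finite value. Indeed, if $E[\tilde\epsilon_k^+]=\infty$ for some $k$, then $E_\theta[(\max_l\tilde U_l)^+]=\infty$ for every $\theta$. For such marginals we take (4) as the definition of the MDM probabilities. The appendix shows that they still have an extremal interpretation.

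Table 1 shows which parts of the earlier treatments are removed.

**Table 1. Comparison of the Arguments**

| Task | Earlier MDM treatments | Proof above |
|---|---|---|
| Relate (2) to (3) | Tail-expectation bounds, conditional value-at-risk, or transport duality | Inequality (5) |
| Attain the bound | Mixture of $K$ products of truncated marginals | One uniform variable |
| Show that (3) has a unique solution | Strict concavity | Equality in (5) |
| Obtain formula (4) | Optimality conditions, with multipliers for zero probabilities | Equality in (5) |

### 2.2. Invertibility

Formula (4) can be solved for the deterministic utilities.

**Theorem 2** (Mishra et al. 2014). *Fix $V_1=0$. Suppose that each $F_k$ is continuous, has support $\mathbb R$ or $[a_k,\infty)$, and is strictly increasing on that support. Then the map $(V_2,\dots,V_K)\mapsto\mathbf P^*$ is a bijection from $\mathbb R^{K-1}$ onto the relative interior of $\Delta$. Its inverse is*

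$$V_k=F_1^{-1}(1-P_1)-F_k^{-1}(1-P_k).$$

The proof is in the appendix.

### 2.3. Generalized Extreme Value Probabilities

The GEV choice probabilities of McFadden (1978) are

$$P_k^{\mathrm{GEV}}=\frac{e^{V_k}G_k}{\sum_l e^{V_l}G_l},$$

where $G_k$ is the $k$th partial derivative of the generating function at $(e^{V_1},\dots,e^{V_K})$.

**Corollary 1** (Mishra et al. 2014). *If every $G_k$ is positive, the MDM with tails $\bar F_k(x)=\min\{1,G_ke^{-x}\}$ has choice probabilities $\mathbf P^{\mathrm{GEV}}$.*

**Proof.** These shifted exponential marginals satisfy the hypotheses of Theorem 1. At $\lambda=\ln\sum_le^{V_l}G_l$, we have $\bar F_k(\lambda-V_k)=P_k^{\mathrm{GEV}}$. These numbers sum to one, so (4) holds. □

As in the original construction, the marginals may depend on $\mathbf V$ through $G_k$. The case $G_k=1$ gives the multinomial logit model.

## 3. Convex Estimation Under MDM

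In this section, consumer $i\in\mathcal I$ is observed to choose alternative $k(i)$. Each deterministic utility $V_{ik}$ is an affine function of a common partworth vector $\boldsymbol\beta$.

### 3.1. Convex and Log-Concave Tails

Mishra et al. (2014) assume that each tail $\bar F_{ik}$ is convex and log-concave on its domain. The left endpoint $a_{ik}$ of that domain must be finite, since a bounded convex function on a left half-line is nondecreasing. If the right endpoint is finite, extending the tail by zero preserves both properties, with $\ln0=-\infty$. We may therefore state their hypothesis as follows.

**Theorem 3** (Mishra et al. 2014). *Suppose that each $F_{ik}$ is continuous and does not depend on $\boldsymbol\beta$, that $F_{ik}(a_{ik})=0$, and that $\bar F_{ik}$ is convex and log-concave on $[a_{ik},\infty)$. Then maximum likelihood estimation of $\boldsymbol\beta$ is equivalent to the convex problem*

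$$
\begin{aligned}
\max_{\boldsymbol\beta,\boldsymbol\lambda}\quad&\sum_{i\in\mathcal I}\ln\bar F_{i,k(i)}(\lambda_i-V_{i,k(i)})\\
\text{s.t.}\quad&\sum_{k\in\mathcal K}\bar F_{ik}(\lambda_i-V_{ik})\le1,&& i\in\mathcal I,\\
&\lambda_i-V_{ik}\ge a_{ik},&& i\in\mathcal I,\ k\in\mathcal K.
\end{aligned}\tag{6}
$$

**Proof.** The arguments of the tails are affine and are confined to the stated domains, so (6) is convex. Fix $\boldsymbol\beta$ and $i$. The constrained sum is at least one at $\lambda_i=\max_k(V_{ik}+a_{ik})$, and it falls continuously to zero. Hence a smallest feasible $\lambda_i$ exists and makes the sum equal to one. The $i$th objective term is nonincreasing in $\lambda_i$, so it is largest there. By (4), it then equals the log-likelihood of observation $i$. □

### 3.2. Nested Logit

Partition $\mathcal K$ into nests $N_1,\dots,N_R$ with parameters $\tau_1,\dots,\tau_R$. For $k\in N_r$, put

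$$h_{ik}=V_{ik}-\lambda_i-(1-\tau_r)\ln\sum_{l\in N_r}e^{(V_{il}-V_{ik})/\tau_r}.$$

The nested logit estimation problem of Mishra et al. (2014, equation (15)) is

$$\max_{\boldsymbol\beta,\boldsymbol\lambda}\ \sum_{i\in\mathcal I}h_{i,k(i)}\qquad\text{s.t.}\quad\sum_{k\in\mathcal K}e^{h_{ik}}\le1,\quad i\in\mathcal I. \tag{7}$$

**Theorem 4** (Daganzo and Kusnic 1993, Mishra et al. 2014). *For fixed $\tau_1,\dots,\tau_R\in(0,1]$, problem* (7) *is convex.*

The proof is in the appendix.

## 4. Conclusion

For continuous marginals with integrable positive parts, the welfare problem and the concave program of MDM both maximize the expected utility of a choice rule. A rule reaches their common bound exactly when it selects each alternative on the event that its utility exceeds $\lambda$. This one observation gives the optimal value, the unique solution of the program, and the choice probabilities under every extremal distribution.

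## Appendix

### Proof of Theorem 2

Each $\bar F_k$ is positive everywhere, so $\mathbf P^*$ lies in the relative interior of $\Delta$. Conversely, let $\mathbf P$ lie in the relative interior. Then $0<P_k<1$, and $\bar F_k$ takes the value $P_k$ at exactly one point, $u_k=F_k^{-1}(1-P_k)$. By (4), $\mathbf P^*=\mathbf P$ if and only if there is a $\lambda$ with $V_k=\lambda-u_k$ for all $k$. The normalization $V_1=0$ forces $\lambda=u_1$. Hence $\mathbf P$ has exactly one preimage, namely $V_k=u_1-u_k$. □

### Proof of Theorem 4

The function $\mathbf y\mapsto\ln\sum_le^{y_l}$ is convex by Hölder's inequality. Since $\tau_r\le1$, each $h_{ik}$ is concave.

Put $S_{ir}=\sum_{l\in N_r}e^{V_{il}/\tau_r}$. For $k\in N_r$, we have $e^{h_{ik}}=e^{-\lambda_i}S_{ir}^{\tau_r-1}e^{V_{ik}/\tau_r}$. Therefore

$$\sum_{k\in\mathcal K}e^{h_{ik}}=\sum_{r=1}^R\exp(\tau_r\ln S_{ir}-\lambda_i).$$

Each term on the right is the exponential of a convex function, so the constraints are convex. □

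### Marginals Without a Moment Condition

Suppose only that the $F_k$ are continuous. The variables $\arctan\tilde U_k$ are bounded, have continuous marginals, and rank the alternatives as the $\tilde U_k$ do. They exceed $\arctan\lambda$ with probabilities $P_k^*$. Applying Theorem 1 to them shows that $E_\theta[\arctan\max_k\tilde U_k]$ attains its maximum over $\Theta$, and that every maximizer has the choice probabilities (4).
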